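# On the number of convex penalties needed to represent algorithmic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many fixed convex penalties, each with its own tuning parameter, are needed to reproduce an optimization path of a convex loss exactly. The penalties may depend on the loss and on the path. In every dimension, two suffice for a finite set of iterates. Four suffice for a compact simple path that is polygonal or has a nonvanishing Lipschitz velocity. In every dimension $n\ge3$ the number four is sharp. It is attained by gradient flows of certain analytic losses with condition number arbitrarily close to one, and this is stable under perturbation. It is also attained by Nesterov's flow on least squares over all sufficiently long time intervals, for almost every positive spectrum and almost every starting point.

## 1 Introduction

Many estimators are obtained from a convex loss $f$ on $\mathbb R^n$ by solving

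$$\underset{x}{\arg\min}\ \{f(x)+\lambda_1\psi_1(x)+\dots+\lambda_k\psi_k(x)\},\tag{1}$$

where the convex penalties $\psi_i$ are fixed and the parameters $\lambda_i$ are tuned. Ridge regression and the Lasso have $k=1$, and the elastic net (Zou and Hastie, 2005) has $k=2$. Algorithmic regularization instead runs an optimization method on $f$ alone and stops it early. It is a long-standing theme that the two approaches produce related families of estimators.

For least squares there are exact correspondences (Fleming, 1990; Santos, 1996; Ali et al., 2019; Sonthalia et al., 2024). They use a quadratic penalty whose matrix changes with the stopping time. For gradient flow this matrix is diagonal in a fixed basis, which gives a representation (1) with $k=n$.

Comparisons with one prescribed penalty are in general approximate or asymptotic. Suggala et al. (2018) treated strongly convex losses, and Ji et al. (2020) compared limiting directions. Wu et al. (2025) showed that, for smooth convex losses, gradient descent started at zero stays within an angle $\pi/4$ of the ridge path. Paik et al. (2026) derived risk bounds for both kinds of regularization. Sheng and Ali (2022) compared Nesterov's flow with ridge regression.

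The closest work is that of Qian and Qian (2019), who let a single penalty depend on the path. They found a geometric condition that is necessary for a representation with $k=1$. Under such a condition they represented finite paths exactly and continuous paths approximately. The condition requires, in particular, that the direction from a point of the path to a point of higher loss on the path is never a descent direction. A gradient flow that spirals into the minimizer violates it.

Related inverse problems occur elsewhere. Afriat (1967) recovered one concave utility from finitely many choices, and Cherchye et al. (2007) gave tests for households with several increasing utilities. Gebken and Peitz (2019) fitted objectives, not necessarily convex, to a prescribed Pareto critical set.

We ask: *when one penalty cannot reproduce a path, how many are needed?* A count of the equations in the optimality condition suggests a number that grows with $n$. We prove the following.

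i) Two penalties reproduce any finite set of iterates. Four reproduce any compact simple path that is polygonal or has a nonvanishing Lipschitz velocity. Three of the four are ridge penalties with suitable centers, and the remaining one needs no tuning. No half-space condition is assumed.

ii) For $n\ge3$, three penalties cannot reproduce a path that winds around the minimizer of a nearly quadratic loss in the sense of Definition 4.1. The obstruction appears in finite time and survives small perturbations.

iii) For $n\ge3$, exactly four penalties are needed for some gradient flows with condition number arbitrarily close to one. The same holds for Nesterov's flow on least squares over long time intervals, for almost every positive spectrum and almost every starting point.

To our knowledge, neither a dimension-free bound nor a lower bound beyond one penalty has been given before.

Section 2 fixes notation. Sections 3, 4 and 5 prove i), ii) and iii), and Section 6 concludes. The lemmas are proved in the Appendix.

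## 2 Preliminaries

The loss $f:\mathbb R^n\to(-\infty,+\infty]$ is proper and convex, and $\operatorname{dom}f$ is open. We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $\hat x=x/|x|$. The orthogonal projection onto a subspace $V$ is $P_V$. For subspaces of equal dimension we use the metric

$$d(V,V')=\|P_V-P_{V'}\|=\max\{\operatorname{dist}(\xi,V'):\xi\in V,\ |\xi|=1\}.$$

If $V$ has codimension two, a loop *winds once around* $V$ when its projection to $V^\perp$ has winding number $\pm1$ about the origin.

We use the Poincaré–Miranda theorem (see Kulpa, 1997). A continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for every $i$, its $i$-th component is negative on the lower $i$-th face and positive on the upper one.

**Definition 2.1.** Let $K\subset\operatorname{dom}f$. The **penalty number** $\operatorname{pn}(f,K)$ is the least $k\ge1$ for which there are convex functions $\psi_1,\dots,\psi_k:\mathbb R^n\to\mathbb R$ such that every $x\in K$ is the unique solution of (1) for some positive $\lambda_1,\dots,\lambda_k$. The penalty number of a path is that of its image.

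The paths that Qian and Qian call "via regularization" are those with penalty number one. The penalty number is monotone in $K$ and invariant under affine changes of coordinates.

Our lower bounds use (1) only through the next lemma. They therefore remain true if zero tuning parameters and non-unique minimizers are allowed.

**Lemma 2.1.** Suppose that $x$ is a solution of (1) with all $\lambda_i\ge0$, that $f$ is differentiable at $x$, and that $\langle\nabla f(x),z-x\rangle<0$. Then $\psi_i(z)>\psi_i(x)$ for some $i$.

## 3 The Existence of Regularization with Four Penalties

**Definition 3.1.** A path $\rho:[0,T]\to\mathbb R^n$ is **regular** if it is injective and differentiable, and $\rho'$ is Lipschitz and nowhere zero.

**Definition 3.2.** A compact set $K\subset\mathbb R^n$ is an **$m$-graph** if the following holds for some $m$-dimensional subspace $E$, with $\pi=P_E$, and some $M>0$. For each $x\in K$ there is a linear map $S_x:E\to\mathbb R^n$ with $\pi S_x=\mathrm{id}_E$, $\|S_x\|\le M$, and

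$$|y-x-S_x\pi(y-x)|\le M|\pi(y-x)|^2\qquad\text{for all }y\in K.\tag{2}$$

**Lemma 3.1.** Every finite set is a $1$-graph. The image of a regular path, or of a simple polygonal path with finitely many edges, is a $\min(n,3)$-graph.

The lemma rests on the generic projection argument of Whitney (1936). In the next proof we build a convex function as a supremum of affine functions, as in Afriat (1967).

**Theorem 3.1.** Let $K\subset\operatorname{dom}f$ be an $m$-graph. There are a strongly convex function $\psi_0:\mathbb R^n\to\mathbb R$, points $a_1,\dots,a_m$, and bounded functions $\lambda_i:K\to(0,\infty)$ such that

$$x=\underset{y}{\arg\min}\Big\{f(y)+\psi_0(y)+\sum_{i=1}^m\lambda_i(x)|y-a_i|^2\Big\}\qquad\text{for all }x\in K.\tag{3}$$

In particular, finite subsets of $\operatorname{dom}f$ have penalty number at most $2$. Regular paths and simple polygonal paths in $\operatorname{dom}f$ have penalty number at most $\min(n+1,4)$.

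*Proof.* Choose $f'(x)\in\partial f(x)$ and put $v_x=-f'(x)-x$. These vectors are bounded, because $K$ is a compact subset of the open set $\operatorname{dom}f$. Let $e_1,\dots,e_m$ be an orthonormal basis of $E$, and let $u=\sum e_i$. Define

$$N=2M\Big(1+\sup_K|v_x|\Big),\qquad q(\xi)=\frac N2|\xi|^2-N'\langle u,\xi\rangle\quad(\xi\in E).$$

Here $N'$ is so large that all coordinates of $b_x=S_x^\top v_x-\nabla q(\pi x)$ are at least $2$, for every $x\in K$.

For small $\varepsilon>0$, the linear equation

$$\ell_x+\varepsilon\langle u,\ell_x\rangle S_x^\top x=b_x$$

has a unique solution $\ell_x\in E$, and $\ell_x\to b_x$ uniformly as $\varepsilon\to0$. Fix $\varepsilon$ so that all coordinates of $\ell_x$ are at least $1$ and $\varepsilon\langle u,\ell_x\rangle|x|\le1$. Put

$$g_x=v_x-\ell_x-\varepsilon\langle u,\ell_x\rangle x .$$

The map $S_x^\top$ is the identity on $E$, so $S_x^\top g_x=\nabla q(\pi x)$. Also $|P_{E^\perp}g_x|\le N/(2M)$. The vector on the left of (2) lies in $E^\perp$. Hence, for $x,y\in K$,

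$$\langle g_x,y-x\rangle\le\langle\nabla q(\pi x),\pi(y-x)\rangle+\frac N2|\pi(y-x)|^2=q(\pi y)-q(\pi x).$$

It follows that the finite convex function

$$\varphi(y)=\sup_{x\in K}\{q(\pi x)+\langle g_x,y-x\rangle\}$$

equals $q\circ\pi$ on $K$, and that $g_x\in\partial\varphi(x)$.

Take $\psi_0=\varphi+\frac12|\cdot|^2$, $a_i=-e_i/\varepsilon$ and $\lambda_i(x)=\frac\varepsilon2\langle\ell_x,e_i\rangle$. At $y=x$, the objective in (3) has the subgradient

$$f'(x)+g_x+x+\ell_x+\varepsilon\langle u,\ell_x\rangle x=0 .$$

The objective is strongly convex, so $x$ is its unique minimizer. The last two assertions follow from Lemma 3.1. ∎

**Remark.** If $f$ is differentiable and the path is regular, the maps $S_x$ constructed in Lemma 3.1 are continuous in $x$, and so are the tuning parameters.

## 4 The Obstruction to Regularization with Three Penalties

Throughout this section $n\ge3$. Suppose that two points of a path lie on opposite sides of the minimizer, so that the loss decreases from each toward the other. By Lemma 2.1, one penalty is larger at the first point and another is larger at the second. With three penalties, this is impossible if $\psi_1$ and $\psi_2$ both agree at the two points. We shall force such an agreement. The difficulty is that the penalties are arbitrary, with no bounds on their slopes or curvatures.

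An *arc* is a continuous map $A:[-1,1]\to\mathbb R^n\setminus\{0\}$, and distances between arcs are uniform distances. A *piece* of $A$ is an arc $s\mapsto A(hs)$ with $0<|h|\le1$. An *arc of a path* $\rho$ is an arc $\rho\circ\tau$ with $\tau$ continuous.

Let $\mathcal F$ be a family of $C^1$ arcs with $|A(0)|=1$, and let $0<\kappa<1$. A *configuration* is a finite list $(c_1A_1,\dots,c_NA_N)$ with $A_i\in\mathcal F$, $c_i>0$ and $c_{i+1}\le\kappa c_i$.

**Definition 4.1.** A continuous path $\rho:[0,\infty)\to\mathbb R^n$ is **tangled** if there are $\mathcal F$ and $\kappa$ such that:

(a) for every unit vector $w$, the space $\mathbb R^n$ is spanned by $w$ and the vectors $A'(0)$ with $A\in\mathcal F$, $A(0)=w$;

(b) for every configuration and every $\varepsilon>0$, there is $\sigma\in(0,\varepsilon)$ such that each arc of the configuration is within $\varepsilon$ of an arc of $\rho/\sigma$.

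**Definition 4.2.** Let $(w,e)$ be an orthonormal pair and $\beta>0$. An arc $A$ is a **$(w,e,\beta)$-post** if

$$|\widehat{A(s)}-w|<\beta\ \text{ for all }s,\qquad\langle e,A(-1)\rangle<0<\langle e,A(1)\rangle .$$

Under (a), some $A\in\mathcal F$ has $A(0)=w$ and $\langle e,A'(0)\rangle\ne0$. A short, suitably oriented piece of it is a post. The conditions are open in $(A,w,e)$ and invariant under dilation of $A$. By compactness, for each $\beta$, finitely many pieces provide posts for all $(w,e)$.

**Definition 4.3.** Let $0<\delta\le10^{-4}$ and $R=\delta^{-1/2}$. A pair $\Phi=(\psi_1,\psi_2)$ of smooth, strictly convex functions on $\mathbb R^n$ is **$\delta$-flat** if:

(i) $\nabla\psi_1$ and $\nabla\psi_2$ are linearly independent at every point of $\mathbb B_{2R}$;

(ii) for all $z\in\mathbb B_R$ and $0<s\le R$, there is a subspace $V$ of codimension two such that $\operatorname{dist}(x-z,V)\le\delta s$ whenever $\Phi(x)=\Phi(z)$ and $|x-z|\le s$.

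**Lemma 4.1.** Let $\psi_1,\psi_2,\psi_3$ be smooth and strictly convex, and let $\delta,R$ be as above. Suppose that, for every $z\in\mathbb B_{2R}$ and every orthonormal pair $(w,e)$, there is a nonzero $\xi\perp e$ with $|\hat\xi-w|<\delta/16$ and $\psi_i(z+\xi)<\psi_i(z)$ for some $i$. Then $(\psi_1,\psi_2)$ is $\delta$-flat.

Flatness places each fiber of $\Phi$ near an affine subspace. The next lemma shows that the fiber extends along that subspace without folding back. Its proof is an induction over scales in the spirit of Reifenberg (1960).

**Lemma 4.2.** Let $m\in\{1,2\}$ and $0<\gamma\le1/100$. Let $G:\mathbb B_{s_0}\to\mathbb R^m$ be a $C^1$ map on a Euclidean ball, with $G(0)=0$ and $DG(0)$ surjective. Suppose that for each $s\in(0,s_0]$ there is a subspace $V_s$ of codimension $m$ such that $G$ has no zero in

$$\Omega_s=\{x\in\mathbb B_s:\operatorname{dist}(x,V_s)>\gamma s\}.$$

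If $m=1$, then $G$ has opposite signs on the two components of $\Omega_{s_0}$. If $m=2$, then $G$ has nonzero winding number along every loop in $\Omega_{s_0}$ that winds once around $V_{s_0}$.

Call two arcs $A,B$ *opposite* if the angle between $A(s)$ and $B(t)$ exceeds $3\pi/4$ for all $s,t$.

**Lemma 4.3.** Let $\mathcal F$ satisfy (a), and let $0<\kappa<1$. There are $\delta>0$ and finitely many pairs of opposite arcs, all pieces of the arcs of one configuration, with the following property. If $\Phi$ is $\delta$-flat and each piece is replaced by an arc within $\delta$ of it, then one of the new pairs $(A,B)$ satisfies $\Phi(A(s))=\Phi(B(t))$ for some $s,t$.

**Theorem 4.1.** Let $n\ge3$ and let $\rho$ be tangled. There are $T,\varepsilon>0$ with the following property. If $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, $\tilde\rho:[0,T]\to\mathbb R^n$ is continuous, and

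$$|\tilde\rho(t)-\rho(t)|\le\varepsilon,\qquad|\nabla f(\tilde\rho(t))-\rho(t)|\le\tfrac12|\rho(t)|+\varepsilon\qquad(0\le t\le T),\tag{4}$$

then $\operatorname{pn}(f,\tilde\rho)\ge4$.

*Proof.* Take $\delta$ and the pairs from Lemma 4.3, and put $R=\delta^{-1/2}$.

By (b) and the observation after Definition 4.2, finitely many arcs of $\rho$ provide $(w,e,\delta/16)$-posts for all $(w,e)$. Call them the *outer arcs*. By compactness there is $R_0>0$ such that:

- the outer arcs lie outside $\mathbb B_{2R_0}$;
- for every $z\in\mathbb B_{R_0}$ and every $(w,e)$, there is an outer arc $A$ such that $A-z$ is a $(w,e,\delta/16)$-post.

By (b) again, there is $\sigma>0$ with $2R\sigma\le R_0$ such that $\rho/\sigma$ has arcs within $\delta/2$ of the pieces from Lemma 4.3, and these arcs still form opposite pairs. Call the corresponding pairs of arcs of $\rho$ the *inner pairs*.

Choose $T$ so that all these arcs occur before time $T$. They avoid the origin, and their properties are stable under uniform perturbation. Hence, if $\varepsilon$ is small, the corresponding arcs of $\tilde\rho$ have the same properties, with $\delta$ in place of $\delta/2$. By (4) we may also assume that the angle between $\nabla f(x)$ and $x$ is less than $\pi/4$ at every point $x$ of these arcs. From now on we use the arcs of $\tilde\rho$, and we dilate the coordinates so that $\sigma=1$.

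Let $\mathcal P$ be the compact set consisting of:

- the pairs $(x,z)$ with $x$ on an outer arc and $z\in\mathbb B_{2R}$;
- the pairs $(A(s),B(t))$ and $(B(t),A(s))$, for all inner pairs $(A,B)$ and all $s,t$.

Every $(x,z)\in\mathcal P$ satisfies $\langle\nabla f(x),z-x\rangle<0$. For the first kind this follows from $|z|\le|x|/2$ and $\cos(\pi/4)>1/2$. For the second kind, $\langle\nabla f(x),z\rangle<0<\langle\nabla f(x),x\rangle$.

Suppose that $\operatorname{pn}(f,\tilde\rho)\le3$. Adding zero functions if necessary, we obtain from Lemma 2.1 three convex functions with

$$\max_{1\le i\le3}\big(\psi_i(z)-\psi_i(x)\big)>0\qquad\text{for all }(x,z)\in\mathcal P.\tag{5}$$

The left side has a positive minimum on $\mathcal P$. So (5) survives if we mollify each $\psi_i$ slightly and add a small positive multiple of $|\cdot|^2$. Only (5) is used below, so we may assume that the $\psi_i$ are smooth and strictly convex.

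Let $z\in\mathbb B_{2R}$ and let $(w,e)$ be orthonormal. The post $A-z$ meets $e^\perp$ at a point $\xi$ with $|\hat\xi-w|<\delta/16$. By (5), $\psi_i(z+\xi)<\psi_i(z)$ for some $i$. Lemma 4.1 now shows that $\Phi=(\psi_1,\psi_2)$ is $\delta$-flat.

By Lemma 4.3, some inner pair has points $x=A(s)$ and $y=B(t)$ with $\Phi(x)=\Phi(y)$. Applying (5) to $(x,y)$ and to $(y,x)$ gives $\psi_3(y)>\psi_3(x)>\psi_3(y)$, a contradiction. ∎

## 5 The Penalty Number of Gradient Methods

**Lemma 5.1.** Let $n\ge2$ and $0<\theta<1/2$. There is a $C^1$ function $f_0$ on $\mathbb R^n$ such that $\nabla f_0(0)=0$ and $\nabla f_0-\mathrm{id}$ is $\theta$-Lipschitz, together with a solution of $\rho'=-\nabla f_0(\rho)$ satisfying $|\rho(t)|=e^{-t}$. This solution is tangled if $n\ge3$, and is a logarithmic spiral if $n=2$.

**Theorem 5.1.** Consider convex losses $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, and write $L$ for a Lipschitz constant of $\nabla f$.

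(i) Every gradient flow on a bounded interval $[0,T]$ has penalty number at most $\min(n+1,4)$. So does the polygon through finitely many consecutive iterates of gradient descent with step $h\le1/L$. The iterates alone have penalty number at most $2$.

(ii) Let $n\ge3$ and $0<\theta<1/2$. There are a real-analytic $f_1$ with $(1-\theta)I\preceq\nabla^2f_1\preceq(1+\theta)I$, a point $x_0$, and $T,\varepsilon_1>0$ such that the following holds. Suppose that $\sup_{\mathbb B_2}|\nabla f-\nabla f_1|<\varepsilon_1$ and that the starting point is within $\varepsilon_1$ of $x_0$. Then the gradient flow of $f$ on $[0,T]$ has penalty number exactly $4$. For all sufficiently small $h$, the polygon of the first $\lceil T/h\rceil$ steps has penalty number exactly $4$, while its iterates have penalty number exactly $2$.

(iii) For $n=2$, some gradient flow on a bounded interval has penalty number exactly $3$.

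*Proof.* (i) We may assume that the starting point is not stationary. By uniqueness of solutions, the flow never reaches a stationary point. The loss decreases strictly along it, so it is a regular path.

For a descent step from $x$ with $g=\nabla f(x)\neq0$,

$$\frac{d}{ds}f(x-sg)\le-(1-sL)|g|^2<0\qquad(0\le s<h).$$

Thus the polygon, stopped if it reaches a stationary point, is simple. Now apply Theorem 3.1.

(ii) Take $f_0$ and $\rho$ from Lemma 5.1, put $x_0=\rho(0)$, and take $T,\varepsilon$ from Theorem 4.1. We have $|\nabla f_0(\rho)-\rho|\le\theta|\rho|$.

Suppose that $\sup_{\mathbb B_2}|\nabla f-\nabla f_0|$ and the error in the starting point are small enough. By Gronwall's inequality, the flow of $f$ stays in the interior of $\mathbb B_2$ and satisfies (4) with $\varepsilon/2$ in place of $\varepsilon$. The Euler polygons converge uniformly to this flow, so they satisfy (4) for small $h$. Theorem 4.1 and part (i) give penalty number $4$.

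Let $f_1$ be the convolution of $f_0$ with a narrow Gaussian. It is real-analytic and has the stated Hessian bounds, and $\nabla f_1$ is as close to $\nabla f_0$, uniformly, as we wish. A small $\varepsilon_1$ therefore has the required property.

For small $h$, there are iterates $x,y$ close to the two arcs of an inner pair from the proof of Theorem 4.1. Lemma 2.1 applies to both $(x,y)$ and $(y,x)$. A single penalty would satisfy $\psi(y)>\psi(x)>\psi(y)$, so the iterates need two.

(iii) Take $f_0$ and one full turn of the spiral from Lemma 5.1. Given two penalties, choose $g_i\in\partial\psi_i(0)$ and a unit vector $w$ with $\langle g_1,w\rangle\ge0$ and $\langle g_2,w\rangle\ge0$. The spiral meets the ray through $w$ at a point $x$, and $\psi_i(x)\ge\psi_i(0)$ for $i=1,2$. Since $\langle\nabla f_0(x),-x\rangle<0$, Lemma 2.1 shows that $x$ cannot solve (1). ∎

The losses in (ii) are specially constructed. With acceleration, the extreme value is already typical for least squares. Nesterov's flow (Su et al., 2016) is the solution of

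$$\ddot x+\frac3t\dot x+\nabla f(x)=0,\qquad\dot x(0)=0.\tag{6}$$

**Theorem 5.2.** Let $n\ge3$ and $f(x)=\frac12|Xx-y|^2$. Suppose that $X^\top X$ has orthonormal eigenvectors $u_i$ with eigenvalues $\omega_i^2$, where $\omega_i>0$. Let $x^*$ be the minimizer of $f$, and assume that $\langle x(0)-x^*,u_i\rangle\neq0$ for all $i$.

(i) If $\omega_1,\dots,\omega_n$ are linearly independent over $\mathbb Q$, the solution of (6) on $[0,T]$ has penalty number at least $4$ for all sufficiently large $T$.

(ii) For Lebesgue almost every $\omega\in(0,\infty)^n$, this penalty number is exactly $4$ for all sufficiently large $T$.

*Proof.* In the affine coordinates $\rho_i=\omega_i\langle x-x^*,u_i\rangle$, the loss is $\frac12|\rho|^2$ plus a constant. The solution of (6) is (Su et al., 2016)

$$\rho_i(t)=\rho_i(0)\Lambda(\omega_it),\qquad\Lambda(s)=\frac{2J_1(s)}s=1-\frac{s^2}8+\cdots,$$

where $J_1$ is the Bessel function.

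(i) The expansion $J_1(s)=\sqrt{2/(\pi s)}\,\big(\cos(s-3\pi/4)+O(1/s)\big)$ gives

$$\rho(t)=t^{-3/2}\big(F(t\omega)+O(1/t)\big),\qquad F(\phi)=\big(b_i\cos(\phi_i-3\pi/4)\big)_{i=1}^n,\tag{7}$$

with all $b_i\ne0$. Let $\kappa=1/2$. Let $\mathcal F$ consist of all arcs $A(s)=F(\phi+hs\omega)/|F(\phi)|$ with $h>0$ that avoid the origin.

Given a unit vector $w$, choose $0<\beta<\min|b_i|$. The equation $F(\phi)=\beta w$ has $2^n$ solutions on the torus. At these solutions, $DF(\phi)\omega$ takes all the values $(\pm v_1,\dots,\pm v_n)$, where every $v_i$ is nonzero. These vectors span $\mathbb R^n$, which proves (a).

Consider a configuration $(c_jA_j)$, where $A_j$ has parameters $\phi^j$ and $h_j$. By Kronecker's theorem, every forward orbit of the torus flow $\phi\mapsto\phi+t\omega$ is dense. By compactness, given neighborhoods of the $\phi^j$, there is $\ell$ such that $t\omega$ visits each of them in every time interval of length $\ell$. For small $\sigma$, choose such a time $t_j$ within $\ell$ of $(\sigma c_j/|F(\phi^j)|)^{-2/3}$. By (7), $\rho(t_j+h_js)/\sigma$ is uniformly close to $c_jA_j(s)$, provided that first the neighborhoods and then $\sigma$ are small enough. This proves (b).

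Thus $\rho$ is tangled, and Theorem 4.1 applies with $\tilde\rho=\rho$.

(ii) Almost every $\omega$ is rationally independent. By Theorem 3.1, it remains to show that $\tau\mapsto\rho(\sqrt\tau)$ is regular on every $[0,T^2]$ for almost every $\omega$.

This map is analytic, since $\Lambda$ is even and entire. Its derivative at $\tau=0$ is nonzero. The derivative can vanish at some $\tau>0$ only if $\omega_1/\omega_2$ is a ratio of two positive zeros of $\Lambda'$, and this excludes a null set.

For injectivity, put $g(a,s,t)=\Lambda(as)-\Lambda(at)$ for $a>0$ and $|s|<t$. For fixed $(s,t)$, this is a nonzero analytic function of $a$. At each zero of $g$ we therefore have $\partial_a^kg=0\neq\partial_a^{k+1}g$ for some $k\ge0$. By the implicit function theorem, the zero set of $g$ is covered by countably many smooth graphs $a=\chi_j(s,t)$.

If $\rho(s)=\rho(t)$ with $0\le s<t$, then $(\omega_1,\omega_2,\omega_3)$ lies in the image of one of the maps $(\chi_i,\chi_j,\chi_l)$. These are countably many smooth maps of two variables, so their images form a null set in $\mathbb R^3$. ∎

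## 6 Conclusion

Once several penalties are allowed, exact representation needs no half-space condition, and the number of penalties does not grow with the dimension. For $n\ge3$, the worst case is two for finite sets of iterates and four for regular or simple polygonal paths. Gradient descent attains both values on the same problem, so joining the iterates by segments can double the number required.

As in Qian and Qian (2019), the penalties depend on the loss and on the path, and hence on the data. The centers and weights in Theorem 3.1 may be large, and we derive no statistical guarantee from them. The lower bounds are not affected by this limitation, since they hold for all finite convex penalties, however chosen. We do not know the sharp number for rougher paths, such as subgradient flows of nonsmooth losses or diffusions.

## Appendix

**Proof of Lemma 2.1.** Suppose that $\psi_i(z)\le\psi_i(x)$ for all $i$. By convexity, $\psi_i\le\psi_i(x)$ on the segment from $x$ to $z$. At points of this segment close to $x$, the loss is smaller than $f(x)$. So $x$ is not a minimizer. ∎

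**Proof of Lemma 3.1.** For a finite set, choose a line $E$ such that $\pi$ is injective on $K$. Let $S_x$ be the inclusion, and take $M$ large. For paths with $n\le3$, take $E=\mathbb R^n$. Assume from now on that $n>3$.

Let $\rho$ be regular. The map

$$D(s,t)=\int_0^1\rho'(t+\tau(s-t))\,d\tau$$

is Lipschitz on $[0,T]^2$ and satisfies $\rho(s)-\rho(t)=(s-t)D(s,t)$. It is nowhere zero, and hence bounded away from zero.

Let $Q$ be a random $3\times n$ matrix whose rows are independent and uniform on the unit ball. Cover $[0,T]^2$ by $O(h^{-2})$ squares of side $h$. If $QD$ vanishes somewhere on one of them, then $|QD|=O(h)$ at its center, an event of probability $O(h^3)$. Letting $h\to0$, we see that almost surely $QD$ has no zero. Take such a $Q$ of rank three, and let $E$ be its row space. Then $|\pi D|\ge c>0$.

For $x=\rho(t)$ put

$$S_x\xi=\xi+\frac{\langle\pi\rho'(t),\xi\rangle}{|\pi\rho'(t)|^2}\big(\rho'(t)-\pi\rho'(t)\big).$$

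These maps are uniformly bounded right inverses of $\pi$, and $(I-S_x\pi)\rho'(t)=0$. For $y=\rho(s)$, the left side of (2) is therefore $O(|s-t|^2)$. Since $|\pi(y-x)|\ge c|s-t|$, (2) follows.

For a simple polygon, choose a generic three-dimensional $E$, so that $\pi$ is injective on the affine hull of any four or fewer vertices. Then $\pi$ is injective on $K$. For each vertex $p$, choose a right inverse $S^p$ of $\pi$ such that $S^p\pi$ fixes the directions of the edges at $p$.

For $x$ on an edge, let $p$ be a nearest endpoint of that edge, and put $S_x=S^p$. The left side of (2) vanishes when $y$ lies on an edge at $p$. For $y$ on the other edges, $|\pi(y-x)|$ has a positive lower bound independent of $x$ and $y$. So (2) holds for large $M$. ∎

**Proof of Lemma 4.1.** Put $\beta=\delta/16$. For $z\in\mathbb B_{2R}$, consider the convex cone

$$C(z)=\{\xi:\langle\nabla\psi_i(z),\xi\rangle\ge0,\ i=1,2,3\}.$$

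If $\xi\in C(z)$, then $\psi_i(z+\xi)\ge\psi_i(z)$ for all $i$. By hypothesis, $C(z)$ therefore contains no set of the form

$$\{\xi\in e^\perp:|\xi|=1,\ |\xi-w|<\beta\},\qquad(w,e)\text{ orthonormal}.\tag{8}$$

If $\nabla\psi_1(z)$ and $\nabla\psi_2(z)$ were dependent, $C(z)$ would contain half of a hyperplane, and hence such a set. So they are independent. Let $V(z)$ be the orthogonal complement of their span. There is a unit vector $v\in V(z)$ such that $C(z)$ contains $\{\zeta\in V(z):\langle\zeta,v\rangle\ge0\}$.

Let $\xi\in C(z)$ be a unit vector at distance $b>0$ from $V(z)$. Any vector $\zeta$ of the hyperplane $V(z)+\mathbb R\xi$ with $|\zeta|\le b/2$ can be written as $a\xi+v'$, where $|a|\le1/2$, $v'\in V(z)$ and $|v'|\le1$. Then

$$v+\xi+\zeta=(v+v')+(1+a)\xi\in C(z).$$

Since $0<|v+\xi|\le2$, the cone contains a set (8) with $b/4$ in place of $\beta$. Hence $b<4\beta$, and

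$$\operatorname{dist}(\zeta,V(z))\le4\beta|\zeta|\qquad\text{for all }\zeta\in C(z).\tag{9}$$

Now let $z\in\mathbb B_R$ and $0<s\le R$. Let $y$ maximize $\psi_3$ on the compact set $Z=\{x:\Phi(x)=\Phi(z),\ |x-z|\le s\}$. Every $x\in Z$ satisfies $\psi_i(x)\le\psi_i(y)$ for $i=1,2,3$, so $y-x\in C(y)$ by convexity. Applying (9) at $y$ to the vectors $y-x$ and $y-z$ gives

$$\operatorname{dist}(x-z,V(y))\le8\beta s+4\beta s\le\delta s .\qquad∎$$

**Proof of Lemma 4.2.** Call a set *essential* if $G$ maps it into $\mathbb R^m\setminus\{0\}$ and is not homotopic there to a constant. Call $s$ *good* if there is a round $(m-1)$-sphere $\Sigma$ of radius $s/2$, centered at $0$, such that $\Sigma+\xi$ is essential for all $|\xi|\le s/4$.

All small $s$ are good. Indeed, take $\Sigma$ orthogonal to $\ker DG(0)$. On its translates, $|DG(0)x|\ge cs$ for a fixed $c>0$, while $G(x)-DG(0)x=o(s)$.

Let $s\le s_0/2$ be good. The projection of $\Sigma$ to $V_{2s}^\perp$ has at most two points if $m=1$, and is a curve of length at most $\pi s$ if $m=2$. Its closed $2\gamma s$-neighborhood has measure at most $8\gamma s$ or $4\pi(\gamma+\gamma^2)s^2$, respectively. In both cases this is less than the measure of an $m$-dimensional ball of radius $s/4$. Hence some translate $\Sigma+\xi$ with $|\xi|\le s/4$ lies in $\Omega_{2s}$, and $\Omega_{2s}$ is essential.

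Take the sphere of radius $s$ in $V_{2s}^\perp$, and translate it by any vector of length at most $s/2$. It lies in $\Omega_{2s}$, and its inclusion is a homotopy equivalence. So $2s$ is good.

Starting from $s=2^{-j}s_0$ with $j$ large, we conclude that $\Omega_{s_0}$ is essential. This is the assertion. ∎

**Proof of Lemma 4.3.** We use two kinds of pairs. Crossing pairs give a coincidence when the fibers of $\Phi$ near the origin are almost parallel. Pairs of posts give one when they are not.

**Step 1. The choice of the arcs.** Let $V$ have codimension two, and choose a unit vector $w\in V$. By (a), there are $A,B\in\mathcal F$ with $A(0)=w$ and $B(0)=-w$ such that $A'(0)$ and $B'(0)$ are independent modulo $V$. Replace $B$ by $\kappa B$.

The map $(s,t)\mapsto P_{V^\perp}(A(s)-B(t))$ has a nondegenerate zero at $(0,0)$. After passing to short pieces, $A$ and $B$ are opposite, and the loop

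$$\xi=A(s)-B(t),\qquad(s,t)\in\partial[-1,1]^2,$$

winds once around $V$. The same pair works for all nearby subspaces. By compactness there are finitely many such *crossing pairs* and $\alpha\in(0,1/10)$ with the following property. For every $V$, one of the loops winds once around $V$ and satisfies $\operatorname{dist}(\xi,V)>5\alpha|\xi|$. This property is unchanged when a pair is dilated.

Next choose finitely many pairs of pieces such that, for every orthonormal $(w,e)$, one pair $(A,B)$ consists of a $(w,e,\alpha/10)$-post and a $(-w,e,\alpha/10)$-post. Such pairs are opposite. Dilate these arcs so that they lie in $\mathbb B_{1/2}$ and are pieces of a configuration. By compactness there is $r\in(0,1/10)$ such that the pair for $(w,e)$ can be chosen with

$$|A|,|B|>20r/\alpha,\qquad\pm\langle e,A(\pm1)\rangle>4r,\qquad\pm\langle e,B(\pm1)\rangle>4r .$$

Finally, dilate the crossing pairs so that they lie in $\mathbb B_{r/2}$ and continue the configuration.

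All these data are now fixed. We take $\delta$ sufficiently small in terms of them, and the constants in $O(\cdot)$ depend only on them. After a perturbation of size at most $\delta$:

- the crossing pairs lie in $\mathbb B_r$ and have their property with $4\alpha$ in place of $5\alpha$;
- the posts lie in $\mathbb B_1$ and have theirs with $\alpha/8$, $16r/\alpha$ and $3r$ in place of $\alpha/10$, $20r/\alpha$ and $4r$.

Below we use the perturbed arcs, and $\Phi$ is $\delta$-flat.

**Step 2. The fibers are long.** For $z\in\mathbb B_1$, let $V_z$ be a subspace given by Definition 4.3 with $s=R$. Thus

$$\Phi(x)=\Phi(z),\quad|x-z|\le R\quad\Longrightarrow\quad\operatorname{dist}(x-z,V_z)\le\sqrt\delta.\tag{10}$$

For a unit vector $\xi\in V_z$, let $D_\xi$ be the disc parallel to $V_z^\perp$ with center $z+R\xi/2$ and radius $2\sqrt\delta$. By Lemma 4.2, $\Phi-\Phi(z)$ has nonzero winding number along its boundary. So $D_\xi$ contains a point $p$ with $\Phi(p)=\Phi(z)$.

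The union of these boundary circles is compact. Hence, for $z'$ close enough to $z$, every $D_\xi$ also meets the fiber through $z'$. By (10) at $z'$,

$$d(V_z,V_{z'})\le8\delta\qquad\text{for all }z'\in\mathbb B_1\text{ sufficiently close to }z.\tag{11}$$

Put $\nu=\nabla\psi_1/|\nabla\psi_1|$. If $x\in\mathbb B_3$ and $\psi_1(x)\ge\psi_1(z)$, convexity gives $\langle\nu(x),p-x\rangle\le0$, and so $\frac R2\langle\nu(x),\xi\rangle\le5$. Therefore

$$|P_{V_z}\nu(x)|\le10\sqrt\delta\qquad\text{if }z\in\mathbb B_1,\ x\in\mathbb B_3,\ \psi_1(x)\ge\psi_1(z).\tag{12}$$

Let $z_*$ minimize $\psi_1$ on $\mathbb B_r$, and put $V=V_{z_*}$.

**Step 3. Almost parallel fibers.** Suppose that $d(V_z,V)<3\alpha$ for all $z\in\mathbb B_r$. By (10), for $x\in\mathbb B_1$ and $y\in\mathbb B_r$,

$$\Phi(x)=\Phi(y)\quad\Longrightarrow\quad\operatorname{dist}(x-y,V)\le3\alpha|x-y|+\sqrt\delta.\tag{13}$$

Take the crossing pair $(A,B)$ for $V$, with its loop $\xi$. For $(s,t)\in\partial[-1,1]^2$, move the pair of points $(x,y)=(A(s),B(t))$ linearly to $(z_*+P_{V^\perp}\xi,\,z_*)$. During the motion $x\in\mathbb B_1$, $y\in\mathbb B_r$ and $|x-y|\le|\xi|$. Moreover, for small $\delta$,

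$$\operatorname{dist}(x-y,V)=|P_{V^\perp}\xi|>4\alpha|\xi|>3\alpha|\xi|+\sqrt\delta .$$

By (13), $\Phi(x)-\Phi(y)$ never vanishes during the motion. At the end it has nonzero winding number, by Lemma 4.2 at $z_*$. So $\Phi(A(s))-\Phi(B(t))$ has nonzero winding number along the boundary of the square, and it vanishes somewhere inside. This proves the lemma in this case.

**Step 4. Otherwise the level surfaces of $\psi_1$ are almost hyperplanes.** Suppose that $d(V_{z_1},V)\ge3\alpha$ for some $z_1\in\mathbb B_r$. By (11) and connectedness, the segment from $z_*$ to $z_1$ contains a point $z_0$ with $\alpha\le d(V_{z_0},V)\le2\alpha$. Then

$$d(V_{z_0},V_{z_1})\ge\alpha.\tag{14}$$

The function $\psi_1$ increases strictly along this segment. Put $c_i=\psi_1(z_i)$ for $i=0,1$, so that $c_0<c_1$.

Choose a unit vector $\zeta\in V$ at distance at least $\alpha$ from $V_{z_0}$. Let $e$ be a unit normal of the hyperplane $V_{z_0}+\mathbb R\zeta$. Every unit vector in this hyperplane has the form $a\zeta+v$, with $v\in V_{z_0}$ and $|a|,|v|\le2/\alpha$. Applying (12) to $z_*$ and $z_0$ gives

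$$\nu(x)=\pm e+O(\sqrt\delta)\qquad\text{if }x\in\mathbb B_3,\ \psi_1(x)\ge c_0.\tag{15}$$

Orient $e$ so that the sign is $+$ on the segment from $z_0$ to $z_1$. Write $\bar x=P_{e^\perp}x$.

We claim that, for $y\in e^\perp$ with $|y|\le2$ and $c\in[c_0,c_1]$, there is a unique number $H=H(y,c)$ with

$$\psi_1(y+He)=c,\qquad\langle\nabla\psi_1(y+He),e\rangle>0 .$$

Uniqueness follows from convexity along lines. For existence, start at the point $z$ of the segment with $\psi_1(z)=c$. Continue the level surface over the segment from $\bar z$ to $y$ by the implicit function theorem. By (15), its slope is $O(\sqrt\delta)$ as long as it stays in $\mathbb B_3$. It therefore stays in the interior of $\mathbb B_3$, and the continuation reaches $y$.

By uniqueness and the implicit function theorem, $H$ is smooth in $(y,c)$. The construction also gives $|\nabla_yH|=O(\sqrt\delta)$ and $|H|\le2r$.

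**Step 5. Two posts exchange their order.** Put

$$G(y,c)=\psi_2(y+H(y,c)e),\qquad G_i(y)=G(y,c_i)-\psi_2(z_i)\quad(i=0,1).$$

Then $G_i(\bar z_i)=0$. Also $\nabla G_i(\bar z_i)\neq0$, because $\nabla\psi_1$ and $\nabla\psi_2$ are independent.

Suppose that $G_i(y)=0$ and $|y-\bar z_i|\le s\le3/2$. Then $x=y+H(y,c_i)e$ lies in the fiber through $z_i$, and $|x-z_i|\le2s$. Take the subspace given by Definition 4.3 at $z_i$ and scale $2s$. It has codimension two, so some unit vector $u\in e^\perp$ is orthogonal to it. Then

$$|\langle u,y-\bar z_i\rangle|=|\langle u,x-z_i\rangle|\le2\delta s .$$

At $s=3/2$ we use instead a unit vector $u_i\in e^\perp\cap V_{z_i}^\perp$, for which (10) gives the bound $\sqrt\delta$.

So Lemma 4.2 applies to $G_i(\bar z_i+\cdot)$ on $e^\perp$, with $m=1$, $s_0=3/2$ and $\gamma=\sqrt\delta$. Recall that $|\bar z_i|\le r$. After replacing $u_i$ by $-u_i$ if necessary, we obtain

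$$G_i(y)\text{ has the sign of }\langle u_i,y\rangle\qquad\text{if }|y|\le1\text{ and }|\langle u_i,y\rangle|\ge2r.\tag{16}$$

By (12) and (15) at $x=z_i$, we have $d(V_{z_i},\{e,u_i\}^\perp)=O(\sqrt\delta)$. The distance between $\{e,u_0\}^\perp$ and $\{e,u_1\}^\perp$ is at most $|u_1-u_0|$. So (14) gives $|u_1-u_0|\ge\alpha/2$. The unit vector $w=(u_1-u_0)/|u_1-u_0|$ is orthogonal to $e$, and

$$\langle u_1,w\rangle=-\langle u_0,w\rangle=\tfrac12|u_1-u_0|\ge\alpha/4 .$$

Take the pair of posts $(A,B)$ for $(w,e)$. Each of $\langle u_1,A(s)\rangle$, $-\langle u_1,B(t)\rangle$, $-\langle u_0,A(s)\rangle$ and $\langle u_0,B(t)\rangle$ is at least $(\alpha/4-\alpha/8)\cdot16r/\alpha=2r$. By (16), the function

$$\Delta(s,t,c)=G(\bar A(s),c)-G(\bar B(t),c)$$

is negative for $c=c_0$ and positive for $c=c_1$.

The endpoints of the posts have heights above $3r$ or below $-3r$ in the direction $e$, while $|H|\le2r$. So the Poincaré–Miranda theorem applies on $[-1,1]^2\times[c_0,c_1]$ to the map

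$$\Big(\langle e,A(s)\rangle-H(\bar A(s),c),\ \ \langle e,B(t)\rangle-H(\bar B(t),c),\ \ \Delta(s,t,c)\Big).$$

At a zero of this map, $\psi_1(A(s))=\psi_1(B(t))=c$ and $\psi_2(A(s))=\psi_2(B(t))$. ∎

**Proof of Lemma 5.1.** Let $c:\mathbb R\to\mathbb R^n$ be a smooth curve on the unit sphere whose first three derivatives are bounded. For $0<\eta\le1$, define

$$\rho(t)=e^{-t}c(\eta t),$$

$$f_0(x)=\frac{|x|^2}2-\eta|x|\,\big\langle c'(-\eta\log|x|),x\big\rangle+\eta^2\int_0^{|x|}|c'(-\eta\log s)|^2\,s\,ds,$$

with $f_0(0)=0$. Away from the origin, $\nabla f_0(x)=x+O(\eta|x|)$ and $\nabla^2f_0(x)=I+O(\eta)$, uniformly in $x$. So $f_0$ is $C^1$, and $\nabla f_0-\mathrm{id}$ is $\theta$-Lipschitz when $\eta$ is small.

At $x=\rho(t)$, the identities $\langle c',c\rangle=0$ and $\langle c'',c\rangle=-|c'|^2$ give

$$\nabla f_0(x)=x-\eta|x|c'-\eta^2|c'|^2x+\eta^2|c'|^2x=x-\eta|x|c'=-\rho'(t),$$

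where $c'$ is evaluated at $\eta t$. For $n=2$, take $c(\tau)=(\cos\tau,\sin\tau)$.

Now let $n\ge3$. Prescribe times $1\le\tau_1<\tau_2<\cdots$ with gaps at least $3$, and orthonormal pairs $(w_j,a_j)$. Put $c_0(\tau)=(\cos\tau,\sin\tau,0,\dots,0)$, and choose $Q_j\in SO(n)$ with

$$Q_jc_0(\tau_j+s)=w_j\cos s+a_j\sin s .$$

Write $Q_{j+1}=Q_j\exp Z_j$, where $Z_j$ is skew-symmetric and $\|Z_j\|\le\pi$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$c(\tau)=Q_j\exp\big(\chi(\tau-\tau_j)Z_j\big)c_0(\tau)\qquad(\tau_j\le\tau\le\tau_{j+1}),$$

and $c=Q_1c_0$ for $\tau\le\tau_1$. The first three derivatives of $c$ have bounds independent of the prescribed data. For $|s|\le1$,

$$\rho\big((\tau_j+s)/\eta\big)=e^{-\tau_j/\eta}A_{w_j,a_j}(s),\qquad A_{w,a}(s)=e^{-s/\eta}(w\cos s+a\sin s).\tag{17}$$

Let $\mathcal F$ consist of all the arcs $A_{w,a}$ with $(w,a)$ orthonormal, and let $\kappa=e^{-3/\eta}$. Since $A_{w,a}'(0)=a-w/\eta$, condition (a) holds.

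Up to a common dilation, a configuration is described by a finite list of orthonormal pairs together with the gaps $\eta\log(c_i/c_{i+1})\ge3$ between its scales. Choose a countable dense set of such lists of every length. Form the prescribed sequence by concatenating them, with gaps of $3$ between lists, so that each list occurs infinitely often. Then (17) gives (b). ∎
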